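# Global Behavior of the Full Nesterov–Todd Step with Darvay's Direction for Symmetric Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** For a fixed barrier parameter, full Nesterov–Todd steps along Darvay's direction are known to converge to the central path when the proximity measure $\delta$ is below one. We ask whether they converge from an arbitrary starting point, provided that every step is strictly feasible. We show that $\delta^2$ then decreases and converges quadratically to an integer, which is zero exactly when the iterates converge to the center. This integer vanishes for all problems and starting points over a given symmetric cone if and only if the cone has rank at most two. In linear optimization it always vanishes when the data lie outside a null set. In semidefinite optimization of any order at least three, there is a nonempty open set of problems, each having a starting point for which it equals one.

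## 1 Introduction

Symmetric optimization (SO) contains linear optimization (LO), second-order cone optimization and semidefinite optimization (SDO). Nesterov and Todd [1, 2] introduced the primal–dual scaling that bears their names. Faybusovich [3] and Schmieta and Alizadeh [4] developed interior-point methods for SO in the language of Euclidean Jordan algebras. Gu et al. [5] analyzed methods that take only full Nesterov–Todd (NT) steps.

Darvay [6] obtained a search direction for LO by taking square roots in the centering equation before linearizing it. Wang and Bai [7] extended this direction to SO, and Kheirfam [8] used it in a predictor–corrector method. The analysis in [7] rests on two facts about the proximity measure $\delta$. If $\delta<1$, then the full step is strictly feasible, and the steps converge quadratically to the $\mu$-center. Strict feasibility can be checked directly, and it may hold when $\delta^2$ is almost as large as the rank $r$ of the cone. This suggests the following question.

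*If $\mu$ is fixed and all full steps are strictly feasible, must they converge to the $\mu$-center?*

The closest earlier work that we know is due to Permenter [9]. His geodesic method solves the same linear system, for a vector $d$, and moves the scaling point by $\exp(d)$. He proved that this update contracts a divergence to the center whenever the eigenvalues of $d$ lie in $[-1,1]$. Darvay's step moves the scaling point by $\exp(\operatorname{artanh}d)$, which is unbounded there, so that estimate does not apply. Irregular behavior is known for primal–dual affine-scaling methods. Muramatsu and Vanderbei [10] found failures in SDO for several scalings other than the NT scaling, and Bruin et al. [11] studied chaotic dynamics in LO.

In this paper we answer the question for every symmetric cone. Consider an infinite sequence of strictly feasible full steps with fixed $\mu$.

- The quantity $\delta^2$ decreases to an integer $j$, and does so quadratically. The iterates converge to the center if and only if $j=0$ (Theorem 4.1).
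- If the eigenvalues of the scaled iterates stay above $\xi\le 1/4$, then $\delta<1$ after $O(r\log\log(1/\xi))$ steps (Theorem 4.2).
- For $r\le2$ one always has $j=0$. Every cone with $r\ge3$ admits a problem and a sequence with $j=1$ (Theorems 4.4 and 5.1).
- In LO, $j\neq 0$ is possible only for data in a null set. In SDO of order $r\ge3$ it occurs, from suitable starting points, on an open set of data (Theorems 4.3 and 5.2).

Thus LO and SDO, whose local analyses in [7] are identical, differ globally.

Section 2 collects the algebraic tools, and Sect. 3 rewrites the full step in terms of the scaling point. The convergence results are proved in Sect. 4, and the nonconvergent sequences are constructed in Sect. 5. Section 6 concludes.

## 2 Preliminaries on Euclidean Jordan Algebras

Let $V$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and cone of squares $K$. We use the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and its norm $\|\cdot\|$. The eigenvalues of $x$ are $\lambda_i(x)$, and $x\sim s$ means that $x$ and $s$ have the same eigenvalues.

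The following facts about the quadratic representation $P$ can be found in [12]. For $a\in\operatorname{int}K$, the map $P(a)$ is self-adjoint and positive definite, and it maps $\operatorname{int}K$ onto itself. Moreover $P(a)^t=P(a^t)$, $P(a)e=a^2$, and
$$P(P(a)z)=P(a)P(z)P(a),\qquad \det(P(a)z)=\det(a)^2\det(z).\tag{1}$$
Suppose that $r=2$ and $a=a_1c_1+a_2c_2$ for a Jordan frame $\{c_1,c_2\}$. Then $P(a)$ multiplies $c_1$, $c_2$ and $\{c_1,c_2\}^\perp$ by $a_1^2$, $a_2^2$ and $a_1a_2$, respectively. For symmetric matrices, $P(a)z=aza$.

**Lemma 2.1** (Lemma 3.2 in [13]) *For $x,s\in\operatorname{int}K$ there is a unique $w\in\operatorname{int}K$ with $x=P(w)s$.*

We call $w$ the scaling point of $(x,s)$.

**Lemma 2.2** *Let $g$ be a product of maps $P(a)$ with $a\in\operatorname{int}K$, and let $w=ge$. Then $P(w)=gg^*$, and $P(w)^{-1/2}g$ is an orthogonal automorphism of the algebra $V$.*

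*Proof* By (1), $P(gz)=gP(z)g^*$, and $z=e$ gives the first claim. The map $O=P(w)^{-1/2}g$ is a product of the same kind, with $OO^*=I$ and $Oe=e$. Hence $(Oz)^2=P(Oz)e=OP(z)O^*e=Oz^2$. □

We also need the function $f(t)=(1-\sqrt{1-t})^2$ on $[0,1]$.

**Lemma 2.3** *One has $f(t)\le t^2$ and $1-f(t)\ge\sqrt{1-t}$. If $t_1,\dots,t_r\in[0,1]$ have sum $j+\varepsilon$, with $j$ an integer and $0\le\varepsilon<1$, then $\sum_i f(t_i)\le j+f(\varepsilon)$.*

*Proof* The first two claims follow from $f(t)=t^2/(1+\sqrt{1-t})^2$ and $1-f(t)=2\sqrt{1-t}-(1-t)$. Since $f$ is convex, $\sum_i f(t_i)$ is maximized at a vertex of the polytope of all such vectors. A vertex has at most one coordinate outside $\{0,1\}$, and $f(0)=0$, $f(1)=1$. □

## 3 The Full Nesterov–Todd Step for SO

### 3.1 The Central Path

Consider the pair of problems
$$\min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad \max\{b^Ty: A^*y+s=c,\ s\in K\},$$
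where $A:V\to\mathbf R^m$ is onto and both problems are strictly feasible. Put $\mathcal L=\ker A$ and fix a strictly feasible pair $(x^0,s^0)$. The linear constraints say that $(x,s)$ lies in
$$\mathcal A=(x^0+\mathcal L)\times(s^0+\mathcal L^\perp).$$
For each $\mu>0$ there is a unique strictly feasible pair with $x\circ s=\mu e$, called the $\mu$-center [3].

Every $(x,s)\in\mathcal A$ satisfies $\langle x,s^0\rangle+\langle x^0,s\rangle=\langle x,s\rangle+\langle x^0,s^0\rangle$. Hence the feasible pairs with $\langle x,s\rangle$ below a given bound form a bounded set.

### 3.2 Darvay's Direction

Let $(x,s)$ be strictly feasible with scaling point $w$, and put
$$v=P(w)^{-1/2}x/\sqrt\mu=P(w)^{1/2}s/\sqrt\mu,\qquad \delta=\|e-v\|.$$
The subspaces $P(w)^{-1/2}\mathcal L$ and $P(w)^{1/2}\mathcal L^\perp$ are orthogonal complements. The direction of [6, 7] consists of the components $d_x$ and $d_s$ of $2(e-v)$ in these subspaces. The full step is
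$$x_+=\sqrt\mu\,P(w)^{1/2}(v+d_x),\qquad s_+=\sqrt\mu\,P(w)^{-1/2}(v+d_s).$$
Dividing $c$ and $s$ by $\mu$ changes neither $v$ nor $x_+$. In all proofs we therefore take $\mu=1$.

Let $d=(d_x-d_s)/2$. This is the reflection of $e-v$ in the subspace $P(w)^{-1/2}\mathcal L$. Since $d_x+d_s=2(e-v)$, we get
$$x_+=P(w)^{1/2}(e+d),\qquad s_+=P(w)^{-1/2}(e-d).\tag{2}$$
Equivalently, $(x_+,s_+)$ is the unique point of $\mathcal A$ with
$$x_++P(w)s_+=2w.\tag{3}$$
So the step depends on $(x,s)$ only through $w$. System (2) is the one in [9, Definition 2.1]. Because $e+d$ and $e-d$ share a Jordan frame, the new scaled point can be computed exactly.

**Lemma 3.1** *One has $\|d\|=\delta$ and $\langle x_+,s_+\rangle=r-\delta^2$. The step is strictly feasible if and only if $|\lambda_i(d)|<1$ for all $i$. In that case let $u=((e+d)\circ(e-d)^{-1})^{1/2}$. Then*
$$w_+=P(w)^{1/2}u,\qquad v_+\sim(e-d^2)^{1/2}.$$
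*Moreover, the vector $d_+$ of the next step has the same eigenvalues as the reflection of $e-(e-d^2)^{1/2}$ in the subspace $P(u)^{-1/2}P(w)^{-1/2}\mathcal L$.*

*Proof* Reflections preserve the norm, and the next two claims follow from (2). Put $g=P(w)^{1/2}P(u)^{1/2}$. Computing in a Jordan frame of $d$ gives
$$g^{-1}x_+=g^*s_+=(e-d^2)^{1/2}.$$
Hence $x_+=gg^*s_+=P(ge)s_+$, so $w_+=ge=P(w)^{1/2}u$. By Lemma 2.2, $P(w_+)^{-1/2}g$ is an orthogonal automorphism. It maps $(e-d^2)^{1/2}$ to $v_+$, and $g^{-1}\mathcal L$ to $P(w_+)^{-1/2}\mathcal L$. □

### 3.3 The Iteration

We study the iteration in Fig. 1, which imposes no condition on $\delta$.

> **Input:** $\mu>0$ and a strictly feasible pair $(x^0,s^0)$.
> **for** $k=0,1,2,\dots$ **do**
>   let $(x^{k+1},s^{k+1})$ be the full step from $(x^k,s^k)$;
>   **if** this pair is not strictly feasible **then** stop.

**Fig. 1** Full steps with a fixed barrier parameter

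**Definition 3.1** A sequence generated by Fig. 1 is *admissible* if it never stops.

We write $w_k,v_k,d_k,\delta_k$ for the quantities belonging to $(x^k,s^k)$. An admissible sequence is bounded, since $\langle x^k,s^k\rangle\le r$ for $k\ge1$.

## 4 Analysis of the Iteration

### 4.1 Arbitrary Symmetric Cones

We begin with the effect of one step on the proximity measure.

**Lemma 4.1** *Suppose that the full step is strictly feasible, and let $\nu_i\in\,]0,1]$ be the eigenvalues of $v_+$. Then*
$$\delta^2-\delta_+^2=2\sum_i\nu_i(1-\nu_i)\ge2\lambda_{\min}(v_+)\,\delta_+^2.\tag{4}$$
*If $j=\lfloor\delta^2\rfloor$, then also*
$$\delta_+^2-j\le f(\delta^2-j).\tag{5}$$

*Proof* By Lemma 3.1, $\delta^2=\sum_i(1-\nu_i^2)$ and $\delta_+^2=\sum_i(1-\nu_i)^2$. This gives (4). Moreover $\delta_+^2=\sum_if(\lambda_i(d)^2)$, so (5) follows from Lemma 2.3. □

For $j=0$, inequality (5) is the quadratic convergence estimate of [7, Lemma 4.4]. The next theorem shows that the same estimate operates above every integer.

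**Theorem 4.1** *Along an admissible sequence, $\delta_k$ decreases strictly as long as it is positive. There is an integer $j$, $0\le j\le r-1$, such that $\delta_k^2\to j$ and*
$$0\le\delta_{k+1}^2-j\le(\delta_k^2-j)^2\quad\text{for all large }k.$$
*Exactly $j$ eigenvalues of $v_k$ tend to $0$, and the others tend to $1$. If $j=0$, the sequence converges to the $\mu$-center. If $j\ge1$, then $2\lambda_{\min}(v_{k+1})\le\delta_k^2-j$, and no limit point is strictly feasible.*

*Proof* Monotonicity follows from (4), and $\delta_0^2=\|d_0\|^2<r$. Let $j$ be the integer part of $\lim\delta_k^2$. For large $k$ we have $\delta_k^2\in[j,j+1[$, and (5) gives the displayed inequality. Hence the limit equals $j$.

The left side of (4) tends to zero, so every eigenvalue of $v_k$ approaches $\{0,1\}$. Since $\|e-v_k\|^2\to j$, exactly $j$ of them tend to zero.

The eigenvalues of $v^2$ are those of $P(x^{1/2})s$, and so they are continuous on $K\times K$. If $j=0$, every limit point is therefore the $\mu$-center. If $j\ge1$, no limit point lies in the interior, and the bound on $\lambda_{\min}$ follows from (4). □

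We call $j$ the *defect* of the sequence. A positive defect forces $\lambda_{\min}(v_k)$ to vanish doubly exponentially. Here is a finite version of this fact.

**Theorem 4.2** *Let $0<\xi\le1/2$, $t=\lceil\log_2\log_2(1/\xi)\rceil$ and $\bar k=2(t+1)\lfloor\delta_0^2\rfloor$. Suppose that the first $\bar k$ steps are strictly feasible and that $\lambda_{\min}(v_k)\ge\xi$ for $1\le k\le\bar k$. Then $\delta_{\bar k}<1$, and the sequence is admissible with defect $0$.*

*Proof* Suppose that $\delta_k^2,\dots,\delta_{k+2t+2}^2$ all lie in $[j,j+1[$, where $j\ge1$ and $k+2t+2\le\bar k$. Put $\varepsilon_l=\delta_{k+l}^2-j$. By (4), each of these steps lowers $\varepsilon_l$ by at least $2\xi$. In particular $1-\varepsilon_1\ge\xi$. By (5) and Lemma 2.3,
$$1-\varepsilon_{t+1}\ge\xi^{2^{-t}}\ge\tfrac12,\qquad \varepsilon_{2t+1}\le2^{-2^t}\le\xi.$$
Then $\varepsilon_{2t+2}<0$, a contradiction.

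So each interval $[j,j+1[$ with $j\ge1$ contains at most $2t+2$ of the $\bar k+1$ numbers $\delta_0^2,\dots,\delta_{\bar k}^2$. This gives $\delta_{\bar k}<1$. All later steps are strictly feasible by Lemmas 3.1 and 4.1. □

**Remark 4.1** The dependence on $\xi$ has the right order. If $K=\mathbf R^2_+$ and $\mathcal L=\{0\}$, each coordinate $\nu$ of $v$ is replaced by $\sqrt{\nu(2-\nu)}\le\sqrt{2\nu}$. From $v_0=\xi e$ one needs $\log_2\log_2(1/\xi)-O(1)$ steps to reach $\delta<1$.

### 4.2 Linear Optimization

In LO a positive defect requires degenerate data.

**Theorem 4.3** *Let $K=\mathbf R^r_+$. Suppose that every feasible pair with $x_is_i\in\{0,\mu\}$ for all $i$ satisfies $x+s>0$. Then every admissible sequence converges to the $\mu$-center. For fixed $A$ and $\mu$, the hypothesis holds for all $(b,c)$ outside a Lebesgue null set.*

*Proof* Suppose that the defect is positive, and let $C$ bound all coordinates of the iterates. By Theorem 4.1, every limit point has $x_is_i\in\{0,1\}$ for all $i$. Hence there is a $\kappa>0$ with $x_i^k+s_i^k\ge2\kappa$ for all $i$ and all large $k$.

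Choose $\rho\in\,]0,1/2[$ with $\sqrt\rho/\kappa<\min\{1/(4C),\kappa/2\}$. For large $k$, each product $x_i^ks_i^k$ is below $\rho$ or above $1/2$, and at least one is below $\rho$. Fix such $k$ and $i$, and drop the indices. By symmetry we may assume $x\le s$.

Then $s\ge\kappa$ and $w=\sqrt{xs}/s<\sqrt\rho/\kappa$. By (3), $x_+=2w-w^2s_+$ lies in $[w,2w]$. Since $x=w^2s\le w/4$, we obtain $x_+\ge4x$. Also $x_+s_+\le2Cw<1/2$, so $x_+s_+<\rho$. Finally $x_+<\kappa$, so $x_+\le s_+$. The argument therefore repeats forever and makes this coordinate unbounded, which is impossible.

For the last claim, consider the pairs $(x,s)\ge0$ with all $x_is_i\in\{0,\mu\}$ and with $x_i=s_i=0$ for some $i$. They form a finite union $\Sigma$ of manifolds of dimension at most $r-1$. The exceptional data lie in the image of $\Sigma\times\mathbf R^m$ under $(x,s,y)\mapsto(Ax,A^Ty+s)$. This image is a null set in $\mathbf R^{m+r}$. □

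### 4.3 Cones of Rank Two

The next result covers a single second-order cone of any dimension, with no assumption on the data.

**Theorem 4.4** *If $r\le2$, then every admissible sequence converges to the $\mu$-center.*

*Proof* By Theorem 4.1, we only have to exclude $r=2$ with defect $1$. In that case, for large $k$,
$$v_k=\xi c_v+(1-\eta)(e-c_v),\qquad d_k=\lambda c_d+y(e-c_d).$$
Here $c_v,c_d$ are primitive idempotents, $\eta\ge0$, $|\lambda|\to1$ and $\xi,\eta,y\to0$. Call step $k$ positive or negative according to the sign of $\lambda$.

We first show that both signs occur infinitely often. If all late steps are positive, then Lemma 3.1 and (1) give $\det w_{k+1}/\det w_k=\det u\to\infty$. Hence
$$\det x^{k+1}=\det w_k\,\det(e+d_k)\to\infty,$$
which contradicts boundedness. If all late steps are negative, then $\det s^{k+1}\to\infty$ in the same way.

By separation, $\mathcal L$ or $\mathcal L^\perp$ contains a nonzero element of $K$. Interchanging $x$ and $s$ if necessary, we assume that $\mathcal L^\perp$ does. We reach a contradiction by showing that every late positive step is followed by a positive step.

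Let step $k$ be positive, and put $\xi'=\sqrt{1-\lambda^2}>0$. Since $\delta_{k+1}\ge1$, we have $(1-\xi')^2+(1-\sqrt{1-y^2})^2\ge1$, and hence
$$\xi'\le y^4.\tag{6}$$
Choose $a\in K\cap P(w_k)^{1/2}\mathcal L^\perp$ with $\operatorname{tr}a=1$. It is orthogonal to
$$d_x=d_k+e-v_k=(y+\eta)e+(\lambda-y)c_d+(1-\xi-\eta)c_v.\tag{7}$$
With $\pi_d=\langle a,c_d\rangle\ge0$ and $\pi_v=\langle a,c_v\rangle\ge0$, this gives, for large $k$,
$$-y-\eta=(\lambda-y)\pi_d+(1-\xi-\eta)\pi_v\ge\tfrac12(\pi_d+\pi_v).$$
On the other hand, $\|d_k\|=\|e-v_k\|$ yields $y^2-\eta^2=(1-\xi)^2-\lambda^2\le\xi'^2$. By (6),
$$0\le-y-\eta\le\xi'^2/|y|=o(\xi').$$
Thus $\pi_d,\pi_v=o(\xi')$. Since $\|a\|\le1$, we have $\|a-(e-c_v)\|^2\le2\pi_v$ and $\|a-(e-c_d)\|^2\le2\pi_d$. Therefore
$$\langle c_v,e-c_d\rangle=\tfrac12\|c_v-c_d\|^2=o(\xi').$$

By (7), the components of $d_x$ along $c_d$, in $\{c_d,e-c_d\}^\perp$, and along $e-c_d$ are $2+o(1)$, $o(\sqrt{\xi'})$ and $o(\xi')$, respectively. The eigenvalues of $u$ are $(1+\lambda)/\xi'$ and $1+o(1)$. So $P(u)^{-1/2}$ multiplies these components by $\xi'/(1+\lambda)$, $O(\sqrt{\xi'})$ and $O(1)$. This gives
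$$P(u)^{-1/2}d_x=\xi'\,(c_d+o(1)).$$
The subspace in the last statement of Lemma 3.1 thus contains a vector $c_d+o(1)$. The vector to be reflected in it is also $c_d+o(1)$. Hence $d_{k+1}$ has an eigenvalue $1+o(1)$, and step $k+1$ is positive. □

## 5 Admissible Sequences with Positive Defect

We now construct sequences that converge to a pair in which both $x$ and $s$ are singular. Their scaling points are alternately very small and very large in one direction.

### 5.1 The Step Near a Singular Pair

Let $V$ be the algebra of real symmetric matrices of order $r\ge3$ with a fixed block-diagonal pattern, and let $p\ge1$ be the order of the first block. Index the rows by $0,\dots,r-1$. Let $c_0,c_1$ be the first two diagonal matrix units, and put $\bar e=e-c_0$.

Write $V=B\oplus H$. The matrices in $B$ are supported in row and column $0$, and those in $H$ vanish there. Then $\dim B=p$. Subscripts $B$ and $H$ denote components.

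For an injective linear map $G:B\to H$, let $(\mathrm P_G)$ be the problem with $\mu=1$ and
$$\mathcal L=\{a+Ga:a\in B\},\qquad \mathcal L^\perp=\{q-G^*q:q\in H\},\qquad \mathcal A=(\bar e+\mathcal L)\times(\bar e+\mathcal L^\perp).$$
Let $\Pi$ be the orthogonal projection of $H$ onto the range of $G$. For $q\in H$ define
$$R_0=2\Pi-I,\quad \ell_0(q)=-\langle c_0,(G^*G)^{-1}G^*q\rangle,\qquad R_1=I,\quad \ell_1(q)=\langle Gc_0,q\rangle.$$

For $h,h'\in B$ and $N,N'\in H$, put $W=\bar e+h+N$ and $W'=\bar e+h'+N'$. Consider the system
$$(x,s)\in\mathcal A,\qquad x+WsW=2W,\qquad s=W'xW'.\tag{E$_0$}$$
Let (E$_1$) be the system obtained by interchanging $x$ and $s$ in the two equations. The idea is to solve these systems forward in $N$ and backward in $h$.

**Lemma 5.1** *Let $i\in\{0,1\}$. For small $(h',N)$, system* (E$_i$) *has a solution $(x,s,h,N')$ that depends analytically on $(h',N)$. With $\epsilon=\|N\|^3+\|h'\|$, it satisfies*
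$$N'=\tfrac12R_iN^2+O(\epsilon),\qquad \langle c_0,h\rangle=\tfrac12\ell_i(N^2)+O(\epsilon),$$
$$\|h\|+\|x-\bar e\|+\|s-\bar e\|=O(\|N\|^2+\epsilon).$$

*Proof* Let $i=0$. Write $x=\bar e+\Delta x$, $s=\bar e+\Delta s$ and $\omega=\langle c_0,h\rangle$. For $(h',N)=0$, the system is solved by $\Delta x=\Delta s=h=N'=0$. Its linearization there, with $h'=0$, is the case $q=0$ of
$$\Delta x_B=h+\omega c_0,\qquad \Delta x_H+\Delta s_H=-q,\qquad \Delta s_B=0,\qquad \Delta s_H-\Delta x_H=2N'.\tag{8}$$
The terms linear in $N$ cancel.

Put $\Delta x=a+Ga$ and $\Delta s=Y-G^*Y$. The two middle equations say that $Ga+Y=-q$ and $G^*Y=0$. Hence $a=-(G^*G)^{-1}G^*q$ and $Y=-(I-\Pi)q$. So (8) has a unique solution, and it satisfies $2N'=R_0q$ and $2\omega=\ell_0(q)$.

The numbers of equations and unknowns agree, so the implicit function theorem applies. For $h'=0$ all unknowns are $O(\|N\|^2)$. Substituting this into (E$_0$) gives (8) with $q=N^2$, up to $O(\|N\|^3)$. A nonzero $h'$ changes the solution by $O(\|h'\|)$.

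For $i=1$ we interchange $\Delta x$ and $\Delta s$ in (8). Then $\Delta x=0$ and $Y=-q$. This gives $2N'=q$ and $2\omega=\langle c_0,G^*q\rangle=\ell_1(q)$, and the rest is unchanged. □

On the unit sphere of $H$, define $T_i(z)=R_iz^2/\|z^2\|$ and $T=T_1\circ T_0$.

**Definition 5.1** The map $G$ is *stable* if $T$ has a fixed point $z_*$ with the following properties:

(i) $\ell_0(z_*^2)>0$ and $\ell_1(T_0(z_*)^2)>0$;

(ii) near $z_*$ there is a Lipschitz function $\Lambda\ge0$ that vanishes exactly at $z_*$ and satisfies $\Lambda(T(z))\le\Lambda(z)$.

Condition (ii) holds, with $\Lambda$ the distance to $z_*$, if the derivative of $T$ at $z_*$ has norm less than one. The next proof is a fixed-point argument on sequences, in the manner of the classical Lyapunov–Perron method.

**Lemma 5.2** *If $G$ is stable, then $(\mathrm P_G)$ has an admissible sequence that converges to $(\bar e,\bar e)$. Its defect is $1$.*

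*Proof* Let $\rho>0$ be small. All constants below depend only on $G$ and on the data in Definition 5.1.

Take any sequence $\mathbf a=(a_1,a_2,\dots)$ in the closed unit ball of $B$, and put $N_0=\rho z_*$. For $k=0,1,\dots$, apply Lemma 5.1 with
$$i=k\bmod2,\qquad N=N_k,\qquad h'=\|N_k\|^3a_{k+1},$$
and call the solution $(x^{k+1},s^{k+1},h_k,N_{k+1})$.

Each $R_i$ is an isometry, and $\|N\|^2/\sqrt r\le\|N^2\|\le\|N\|^2$. Hence
$$\|N_k\|^2/C\le\|N_{k+1}\|\le C\|N_k\|^2,\qquad 0<\|N_k\|\le2^{-k}\rho.$$
The unit vectors $z_k=N_k/\|N_k\|$ satisfy $z_{k+1}=T_i(z_k)+O(2^{-k}\rho)$. For even $k$ it follows that $\Lambda(z_{k+2})\le\Lambda(z_k)+O(2^{-k}\rho)$. By induction, $\Lambda(z_k)=O(\rho)$ for all even $k$, and these $z_k$ stay in any prescribed neighborhood of $z_*$ if $\rho$ is small enough. By (i) and Lemma 5.1,
$$\langle c_0,h_k\rangle\ge\|N_k\|^2/C,\qquad \|h_k\|\le C\|N_k\|^2.\tag{9}$$
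The Schur complement of the $H$-block in $W_k=\bar e+h_k+N_k$ equals $\langle c_0,h_k\rangle-O(\|N_k\|^4)$. So $W_k$ is positive definite.

For $k\ge1$, (9) also gives $\|h_k\|\le C^3\|N_{k-1}\|^4\le\|N_{k-1}\|^3$. Therefore
$$\mathbf a\mapsto\big(h_k/\|N_{k-1}\|^3\big)_{k\ge1}$$
maps the product of unit balls into itself. Each component depends continuously on finitely many of the $a_l$. The product is convex and compact in the product topology, so the Schauder–Tychonoff theorem provides a fixed point. For this fixed point, the matrix $W'$ used at stage $k$ is $W_{k+1}$.

Put $w_k=W_k$ for even $k$ and $w_k=W_k^{-1}$ for odd $k$. In both cases the equations become
$$x^{k+1}+w_ks^{k+1}w_k=2w_k,\qquad x^{k+1}=w_{k+1}s^{k+1}w_{k+1}.\tag{10}$$

It remains to prove strict feasibility. By the first equation in (10), $(x^{k+1},s^{k+1})$ has the form (2) for some $d\in V$. By the second, $e+d$ and $e-d$ are congruent. Suppose that they are not positive definite. Then $d$ has an eigenvalue $\le-1$ and an eigenvalue $\ge1$, so $e-d^2$ has two nonpositive eigenvalues. But $e-d^2$ is similar to the matrix product $x^{k+1}s^{k+1}$, which is close to $\bar e$. This is a contradiction.

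Thus every $(x^k,s^k)$ with $k\ge1$ is strictly feasible and has scaling point $w_k$. By (3) and (10), these pairs form an admissible sequence. They converge to $(\bar e,\bar e)$, so exactly one eigenvalue of $v_k$ tends to zero. □

### 5.2 Cones of Rank at Least Three

A linear problem in three variables already gives a stable map.

**Theorem 5.1** *Let $K$ be any symmetric cone of rank $r\ge3$, and let $1\le j\le r/3$ be an integer. Then some problem over $K$ has an admissible sequence with defect $j$.*

*Proof* First let $V=\mathbf R^3$, so that $p=1$ and $H=\mathbf R^2$. Put
$$\sigma_*=\tfrac47,\qquad 2\varphi=\arctan\sigma_*+\arctan\sigma_*^4,\qquad Gc_0=(\cos\varphi,-\sin\varphi).$$
Clearly $\tan\varphi>\sigma_*^4$. Also $\tan\varphi<\sigma_*^2$, because
$$\tan2\varphi=\frac{\sigma_*+\sigma_*^4}{1-\sigma_*^5}=\frac{11396}{15783}<\frac{1568}{2145}=\frac{2\sigma_*^2}{1-\sigma_*^4}.$$

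The map $-R_0$ is the reflection in the line spanned by $(\sin\varphi,\cos\varphi)$. If $z$ is a positive multiple of $(\sigma^2,1)$ with $\sigma$ near $\sigma_*$, then $T_0(z)$ is parallel to $(\tilde\sigma,1)$, where
$$\tilde\sigma=\tan(2\varphi-\arctan\sigma^4).$$
So $T(z)$ is a positive multiple of $(\tilde\sigma^2,1)$. The point $\sigma_*$ is fixed by $\sigma\mapsto\tilde\sigma$, and the derivative there has modulus
$$\frac{4\sigma_*^3(1+\sigma_*^2)}{1+\sigma_*^8}<\frac{16640}{16807}<1.$$
This proves (ii) of Definition 5.1. The two numbers in (i) are positive multiples of $\tan\varphi-\sigma_*^4$ and $\sigma_*^2-\tan\varphi$. Hence $G$ is stable, and Lemma 5.2 gives a sequence with defect $1$.

For general $K$, fix a Jordan frame, and place $j$ copies of this sequence on disjoint triples of frame elements. Give the remaining frame elements the coefficient $1$ in both $x^k$ and $s^k$. Let $\mathcal L$ be spanned by the $j$ copies of $(1,\cos\varphi,-\sin\varphi)$.

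The span of the frame is a subalgebra isomorphic to $\mathbf R^r$. The pairs just defined are therefore strictly feasible for one problem over $K$, and they satisfy (3). They form an admissible sequence with $\delta_k^2\to j$. □

Together with Theorem 4.4, this answers the question of Sect. 1.

**Corollary 5.1** *All admissible sequences of all problems over a symmetric cone $K$ converge to the $\mu$-center if and only if $K$ has rank at most two.*

### 5.3 Persistence in Semidefinite Optimization

By Theorem 4.3, the linear example above is destroyed by almost every perturbation of $(b,c)$. We now give examples that survive all small perturbations. Here $\mathbf S^r$ denotes the real symmetric matrices of order $r$. Note that $\mathbf S^2_+$ is the three-dimensional second-order cone.

**Theorem 5.2** *Let $K=\mathbf S^2_+\times\mathbf R_+$ and $m=2$, or let $K=\mathbf S^r_+$ with $r\ge3$ and $m=r(r-1)/2$. There is a nonempty open set of data $(A,b,c,\mu)$ with $m$ constraints, each of which has an admissible sequence with defect $1$.*

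*Proof* Here $p=2$ or $p=r$, and $m=\dim H$. Let $M\subseteq H$ be a subspace of dimension $p$ that contains $c_1$; it is specified below. Take unit vectors $a_0\in B$ and $q_0\in M$ with $a_0\perp c_0$ and $q_0\perp c_1$. Let $G$ be a linear bijection from $B$ onto $M$ with
$$Gc_0=c_1+q_0,\qquad Ga_0=2c_1+q_0.$$
Then $G(a_0-c_0)=c_1$. It follows that $T_0(c_1)=T(c_1)=c_1$ and $\ell_0(c_1)=\ell_1(c_1)=1$.

*Step 1: for a suitable $M$, every map near $G$ is stable.* For $\mathbf S^2\times\mathbf R$ and $\mathbf S^3$ we have $\dim H=p$, so $M=H$. Every map near $G$ is then bijective, and has $T(z)=z^4/\|z^4\|$. Near $c_1$ write $z=\lambda_1c(z)+\lambda_2(\bar e-c(z))$, where $c(z)$ is a primitive idempotent and $\lambda_1$ is close to $1$. The function
$$\Lambda(z)=|\lambda_2/\lambda_1|+\|c(z)-c_1\|$$
satisfies (ii) with $z_*=c_1$. Condition (i) holds by continuity.

For $\mathbf S^r$ with $r\ge4$, write $H=\mathbf Rc_1\oplus E\oplus F$. The space $E$ consists of the matrices in $H$ supported on the off-diagonal part of row and column $1$, and $F$ of those vanishing in that row and column. Then $\dim E=r-2<\dim F$. Choose a linear isometry $\iota:E\to F$ and a unit vector $q_0\in F$ orthogonal to $\iota E$. Put
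$$M=\operatorname{span}\{c_1,q_0\}\oplus\{z+\iota z:z\in E\}.$$
Then $R_0$ maps $E$ into $F$. The derivative of $z\mapsto z^2/\|z^2\|$ at $c_1$ is the orthogonal projection of $E\oplus F$ onto $E$. Hence the derivative of $T$ at $c_1$ is zero. By the implicit function theorem, for every map near $G$, the corresponding $T$ has a fixed point near $c_1$ with small derivative. Condition (i) again holds by continuity.

*Step 2: every problem near $(\mathrm P_G)$ is equivalent to some $(\mathrm P_{\tilde G})$ with $\tilde G$ near $G$.* Represent $(\mathrm P_G)$ by a surjective $A$ with kernel $\mathcal L$, together with $b=A\bar e$ and $c=\bar e$. A change of $\mu$ can be absorbed in $c$. For invertible matrices $Q$ with the block pattern of $V$, and for $y\in\mathbf R^m$, put
$$\Psi_A(Q,y)=\big(A(Q\bar eQ^T),\ Q^{-T}\bar eQ^{-1}+A^*y\big).$$
We claim that the derivative of $\Psi_A$ at $(e,0)$ is onto.

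Let $(t,\beta)$ be orthogonal to its range, and put $\alpha=A^*t\in\mathcal L^\perp$. Variations of $y$ give $\beta\in\mathcal L$. Variations of $Q$ give $\bar e\alpha=\beta\bar e$. Hence $\alpha=\alpha_0c_0+q$ and $\beta=\beta_0c_0+q$ for some $q\in H$. The definition of $\mathcal L$ now yields $q=\beta_0Gc_0$ and $G^*q=-\alpha_0c_0$. Therefore
$$0=\langle G^*q,a_0\rangle=\beta_0\langle Gc_0,Ga_0\rangle=3\beta_0.$$
So $\beta=\alpha=0$ and $t=0$, which proves the claim.

Consequently, for all $(\tilde A,\tilde b,\tilde c)$ near $(A,b,c)$, there is $(Q,y)$ near $(e,0)$ with $\Psi_{\tilde A}(Q,y)=(\tilde b,\tilde c)$. Substitute $x=Q\tilde xQ^T$ and $s=Q^{-T}\tilde sQ^{-1}$. This turns the perturbed problem into one whose linear constraints are satisfied by $(\bar e,\bar e)$. Its subspace $Q^{-1}(\ker\tilde A)Q^{-T}$ is close to $\mathcal L$, and so it is the graph of a map $\tilde G$ near $G$.

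The substitution carries scaling points to scaling points by $w=Q\tilde wQ^T$. It preserves (3), strict feasibility and the eigenvalues of $v$. Step 1 and Lemma 5.2 now give the required sequence. □

## 6 Conclusions and Remarks

We have described the full NT step with Darvay's direction for fixed $\mu$, without assuming proximity to the central path. As long as the steps are strictly feasible, the proximity measure decreases. The only way to miss the center is then to approach the boundary doubly exponentially fast, while $\delta^2$ tends to a positive integer. This cannot happen in rank two, or for almost all LO data. It does happen over every cone of rank at least three, and in SDO it persists under perturbation of the data.

These results concern centering, and they leave the iteration bound of [7] unchanged. The starting points in Sect. 5 are specially chosen. We do not know whether, for every SO problem, the starting points with positive defect form a null set. It is also open which defects above $r/3$ occur, and for which other nonpolyhedral cones the conclusion of Theorem 5.2 holds.
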